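\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\peq}{\preccurlyeq}
\newcommand{\seq}{\succcurlyeq}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\Lg}{\mathcal L_\gamma}
\newcommand{\Lb}{\mathcal L_{\rm b}}
\newcommand{\Lf}{\mathcal L_{\rm fo}}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\prt}{\mathrm{par}}
\newcommand{\gate}{\mathrm{gate}}
\newcommand{\lk}{\langle\mathrm{link}\rangle}

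\title{Expressive completeness of polyhedral reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyhedral model checking uses a modal language with an interior operator and an Until-like reachability modality. We characterize this language in first-order terms. Consider first-order logic on the cells of a finite simplicial complex, with the face relation and with predicates stating that given pairs of cells are joined by disjoint paths through modally defined regions. We show that over the class of all polyhedral models, with no bound on the dimension, a formula of this logic is invariant under bisimulation if and only if it is equivalent to a modal formula. The same holds over finite posets. The proof has two main steps. On highly acyclic finite coverings, which exist by a theorem of Otto, first-order logic collapses to an auxiliary modal language that can look down the face relation. An unravelling followed by a filtration then eliminates the auxiliary modalities.
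\end{abstract}

\section{Introduction}

Spatial modal logics use modal formulas to describe regions of a space. In polyhedral semantics \cite{BMMP,Nerve} the space is a polyhedron, the regions are unions of cells of a triangulation, and $\Diamond$ is closure. For the analysis of meshes one adds a binary modality $\gamma$, where $\gamma(\varphi,\psi)$ holds at the points from which a path leads through $\varphi$ to $\psi$. The resulting language $\Lg$ has a model checker, and a notion of bisimulation that matches its distinguishing power \cite{GMC}. Bezhanishvili, Bussi, Ciancia, Fern\'andez-Duque and Gabelaia \cite{LPR} axiomatized its validities. Later work treats general topological spaces \cite{GF} and dynamical systems \cite{DPL}.

\medskip

These results leave open whether $\gamma$ is enough, or whether further operators are missing. For the temporal Until and Since, such a question is answered by Kamp's theorem \cite{Kamp}. For the basic modal language it is answered by the theorems of van Benthem \cite{vB} and Rosen \cite{Rosen}: modal formulas express all first-order properties that respect bisimulation, over arbitrary and over finite models. The match between bisimilarity and modal equivalence does not give a result of this kind. It defines an invariant property in each polyhedral model separately, whereas we want one formula for all models.

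\medskip

In this paper we prove such a theorem for $\Lg$. Our first-order language $\Lf$ quantifies over the cells of a triangulation. It has the face relation and, for any $\varphi_1,\dots,\varphi_m\in\Lg$, a predicate saying that $m$ given pairs of cells are joined by disjoint paths, the $i$th of which runs through $\varphi_i$. It thus contains disjoint-paths logic and separator logic \cite{SSV,Boj} on the incidence graph of the cells. Our main result, Theorem~\ref{thm:main}, is the following.

\begin{quote}
\emph{Over the class of all polyhedral models, a formula $\psi(x)$ of $\Lf$ is invariant under bisimulation if and only if it is equivalent to a formula of $\Lg$.}
\end{quote}

The statement has two restrictions. The dimension of the models is not bounded, and the proof uses this. Moreover, the regions in the path predicates are given by modal formulas. They may equally be given by invariant first-order formulas, which yields a description of $\Lg$ by a closure property (Corollary~\ref{cor:closure}), but we do not treat arbitrary first-order regions.

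\medskip

The closest earlier result is that of Canavoi and Otto \cite{CO}, who characterize common knowledge logic over $\sf S5$ structures for a fixed finite set of agents. We take from them the idea of analysing first-order logic in coverings without short cycles of cosets. Dawar and Otto \cite{DO} treat finite transitive frames without reachability, and our trees with long repetitions follow their method. Polyhedra pose a problem that occurs in neither setting. Paths can be reversed, but $\Diamond$ looks only upwards. Modal formulas can force a flag of cells $u\prec v\prec w$ by a demand made at $u$, and first-order logic can then detect the flag from $w$, and from anywhere in a component containing $w$. To control this information we record a bounded part of the history of each cell. Otto \cite{Otto04} used histories in this way for the global modality; here the relevant part of a history may lie arbitrarily far back.

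\medskip

The proof passes through an auxiliary modal language $\Lb$, interpreted on families of finite trees joined by links. We first show that first-order logic collapses to $\Lb$ on sufficiently acyclic coverings of such families. The existence of finite coverings of this kind is a theorem of Otto \cite{Otto18}, and it is the only deep result that we use without proof. We then unravel a given model so that, at the root, every formula of $\Lb$ reduces to one of $\Lg$. Filtration makes the unravelling finite, and the nerve construction, used as in \cite{LPR}, turns a covering of the result into a polyhedron.

\medskip

Section~\ref{s:back} contains background on polyhedra and coverings, and Section~\ref{s:lang} defines the two languages. Section~\ref{s:patterns} introduces the trees and the language $\Lb$. The two reductions occupy Sections~\ref{s:covers} and~\ref{s:unravel}. We combine them in Section~\ref{s:main}, and list open problems in Section~\ref{s:conc}.

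\section{Polyhedra and coverings}\label{s:back}

We begin with the combinatorial description of polyhedra, and with the facts about graph coverings that we need.

\subsection{Simplicial complexes and nerves}

All simplicial complexes are finite. The polyhedron $|K|$ of a complex $K$ is partitioned into \emph{cells}, the relative interiors of its simplices. We identify each cell with its simplex and order the cells by the face relation $\peq$.

The \emph{nerve} $N(P)$ of a finite poset $P$ is the set of its non-empty chains, ordered by inclusion. It is the face poset of a simplicial complex: place the elements of $P$ at affinely independent points and take the convex hull of each chain.

\subsection{Acyclic coverings}

Let $\Gamma$ be a finite connected graph, possibly with parallel edges but without loops. A \emph{covering} of $\Gamma$ is a graph with a map onto $\Gamma$ that is bijective on the edges at each vertex. For a vertex $x$ of a covering and a set $\alpha$ of edges of $\Gamma$, the \emph{coset} $[x]_\alpha$ is the set of vertices reachable from $x$ along lifts of edges in $\alpha$.

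\begin{definition}
A \emph{coset cycle} of length $m\ge2$ is a sequence $(x_i,\alpha_i)_{i\in\mathbb Z/m}$ such that, for all $i$,
\[x_{i+1}\in[x_i]_{\alpha_i}\quad\text{and}\quad[x_i]_{\alpha_{i-1}\cap\alpha_i}\cap[x_{i+1}]_{\alpha_i\cap\alpha_{i+1}}=\varnothing.\]
A covering is \emph{$n$-acyclic} if it has no coset cycle of length at most $n$.
\end{definition}

\begin{theorem}[Otto \cite{Otto18}]\label{thm:otto}
For every $n\ge2$, the graph $\Gamma$ has a finite connected $n$-acyclic covering.
\end{theorem}

Otto states this as the existence of a finite $n$-acyclic groupoid generated by the edges of $\Gamma$. The covering is a component of its Cayley graph. The earlier version for groups is in \cite{Otto12}.

A \emph{gallery} from $x$ to $y$ is a finite sequence of sets such that the first contains $x$, the last contains $y$, and consecutive sets meet.

\begin{lemma}\label{lem:proj}
The following hold in an $n$-acyclic covering.
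\begin{enumerate}
\item $[x]_\alpha\cap[x]_{\alpha'}=[x]_{\alpha\cap\alpha'}$.
\item Let $x,y$ lie in a coset $F$, and let $G_1,\dots,G_m$ be a gallery of cosets from $x$ to $y$, with $m<n$. Then there is a gallery from $x$ to $y$ consisting of at most $m$ sets of the form $F\cap G_i$.
\item Let $x,y$ be the ends of a lift of an edge $e$. Every gallery of fewer than $n$ cosets from $x$ to $y$ has a member containing both $x$ and $y$. Moreover, $y\in[x]_\alpha$ only if $e\in\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) says that there is no coset cycle of length two.

We prove (ii) by induction on $m$, the case $m=1$ being trivial. If $m\ge2$, then by acyclicity three consecutive members of the cyclic sequence $F,G_1,\dots,G_m$ share a point $w$. If they are $G_{i-1},G_i,G_{i+1}$, omit $G_i$. If they are $F,G_1,G_2$, begin with $F\cap G_1$ and apply the induction hypothesis to $w$ and $y$. The case of $G_{m-1},G_m,F$ is symmetric. If they are $G_m,F,G_1$, use $F\cap G_1$ and $F\cap G_m$.

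For (iii), apply (ii) and (i) to the coset $[x]_{\{e\}}=\{x,y\}$.
\end{proof}

\section{Languages and semantics}\label{s:lang}

We now introduce the two languages to be compared, and the maps with respect to which we compare them.

\subsection{The modal language}

The language $\Lg$ is generated from propositional variables by $\neg$, $\wedge$, $\Box$ and the binary operator $\gamma$. A \emph{finite poset model} $\M=(W,\peq,\val\cdot)$ is a finite poset with a valuation. It is a \emph{polyhedral model} if the poset is the face poset of a simplicial complex.

A \emph{path} in $\M$ is a non-empty finite sequence in which consecutive elements are comparable. We write $u\sim_\varphi v$ if there is a path from $u$ to $v$ all of whose elements satisfy $\varphi$. The modal clauses are
\begin{align*}
u\models\Box\varphi&\iff v\models\varphi\text{ for all }v\seq u,\\
u\models\gamma(\varphi,\psi)&\iff u\peq u'\sim_\varphi v'\seq v\text{ for some $u',v',v$ with }v\models\psi.
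\end{align*}
In a polyhedral model, a point of $|K|$ satisfies a formula in the topological semantics exactly when its cell satisfies it in this sense \cite{GMC,LPR}. We abbreviate $\varphi\wedge\gamma(\varphi,\varphi\wedge\psi)$ to $\kappa(\varphi,\psi)$. This formula holds at $u$ iff $u\sim_\varphi v$ for some $v\models\psi$.

\begin{definition}
An \emph{up-down morphism} $f\colon\M'\to\M$ is an order-preserving map such that $x$ and $f(x)$ satisfy the same variables, and:
\begin{itemize}
\item[] (up) if $f(x)\peq v$, then $v=f(y)$ for some $y\seq x$;
\item[] (down) if $v\peq f(x)$, then there are a path from $x$ to some $x'$ on which $f$ is constant, and some $y\peq x'$ with $f(y)=v$.
\end{itemize}
\end{definition}

These are the up-down morphisms of \cite{LPR}, with the back condition split in two. They send paths to paths, and the two conditions allow paths to be lifted. Hence $x$ and $f(x)$ satisfy the same formulas of $\Lg$.

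\subsection{The first-order language}

\begin{definition}
The language $\Lf$ is first-order logic with equality, the relation $\peq$, and a $2m$-ary predicate $\Path_{\varphi_1,\dots,\varphi_m}$ for all $m\ge1$ and $\varphi_1,\dots,\varphi_m\in\Lg$. The formula
\[\Path_{\varphi_1,\dots,\varphi_m}(x_1,y_1,\dots,x_m,y_m)\]
holds if there are $m$ pairwise disjoint paths such that the $i$th leads from $x_i$ to $y_i$ and lies in $\val{\varphi_i}$.

A formula $\psi(x)$ is \emph{invariant} if $\M'\models\psi(u)\iff\M\models\psi(f(u))$ for every up-down morphism $f\colon\M'\to\M$ between polyhedral models and every $u$ in $\M'$.
\end{definition}

Thus $\Path_\varphi$ is the relation $\sim_\varphi$, and $\Path_\varphi(x,x)$ says that $x$ satisfies $\varphi$.

\begin{example}
In a mesh representing a building, $\Lf$ can say that the safe region has exactly three components, that two rooms are joined both through corridors and through ducts, or that blocking a single cell cuts $x$ off from every exit. It can specify the dimension of a cell. On a triangulated segment it defines betweenness, by $\neg\Path_{\top,\top}(x,y,z,z)$.
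\end{example}

\section{Trees and patterns}\label{s:patterns}

Our models will be assembled from finite trees. In this section we choose the trees, and define a language for talking about the way in which they are joined.

\subsection{Trees}

Let $\M$ be a finite poset model. A \emph{tree} is a finite poset with a least element, the \emph{root}, in which the predecessors of each node form a chain. A \emph{tree edge} joins a node to one of its children. Our trees carry a labelling $\lambda$ with values in $W$, and a node \emph{satisfies} $\varphi\in\Lg$ if its label does. A \emph{local formula} is a formula of monadic second-order logic with $\peq$ and a unary predicate for each $\varphi\in\Lg$.

\begin{definition}
Fix $k\ge1$. For $u\in W$ and $0\le j\le k$, the tree $T(u,j)$ has a root labelled $u$. Its immediate subtrees are $k$ copies of $T(v,i)$ for each pair $(v,i)$ such that either $v\succ u$ and $0\le i\le k$, or $v=u$ and $0\le i<j$. We put $T_u=T(u,k)$.

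For $v\peq u$, the tree $T_{v,u}$ is $T_v$ with a copy of $T_u$ added as a further immediate subtree. The \emph{entry} of $T_u$ is its root, and the \emph{entry} of $T_{v,u}$ is the root of the added copy.
\end{definition}

In these trees $\lambda$ preserves the order, and each node $x$ has a child labelled $v$ for every $v\succ\lambda(x)$. In $T_u$ and $T_{v,u}$ the root also has a child with its own label.

\begin{lemma}\label{lem:trees}
Let $\sigma(e)$ be a local formula, evaluated at the entry. There are $\theta\in\Lg$ and finitely many pairs $(\theta_i,\theta_i')$ of formulas of $\Lg$ such that, for all sufficiently large $k$ and all $\M$:
\begin{enumerate}
\item $T_u\models\sigma$ iff $u\models\theta$;
\item $T_{v,u}\models\sigma$ iff $v\models\theta_i$ and $u\models\theta_i'$ for some $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard composition properties of monadic second-order types \cite{Mak}. They show that the truth of $\sigma$ in $T_{v,u}$ is determined by finitely many local sentences about $T_v$ and $T_u$. So (ii) follows from (i). In (i) we may take $\sigma$ to be a sentence, since the root is definable.

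Let the \emph{colour} $a(u)$ record which predicates of $\sigma$ hold at $u$. Let $\Theta$ be the finite set of types of coloured trees, for the quantifier rank of $\sigma$. For large $k$, a tree whose root has colour $a$ and whose immediate subtrees realize exactly the types in $A\subseteq\Theta$, each at least $k$ times, has a type $\nu(a,A)$ that depends only on $a$ and $A$. Let $\mathrm{cl}_a(A)$ be the limit obtained by iterating $A\mapsto A\cup\{\nu(a,A)\}$. It is reached within $|\Theta|$ steps.

Assume also that $k\ge|\Theta|$, and let $V(u)$ be the set of types of the immediate subtrees of $T_u$. Passing from $T(u,j)$ to $T(u,j+1)$ performs one step of the iteration. Using the transitivity of $\prec$, we obtain
\[V(u)=\mathrm{cl}_{a(u)}\Big(\bigcup_{v\succ u}V(v)\Big).\]
The type of $T_u$ is $\nu(a(u),V(u))$, and it belongs to $V(u)$. So it suffices to define the condition $V(u)=A$ in $\Lg$, which we do by induction on $|A|$.

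Call $w$ \emph{small} if $|V(w)|<|A|$, and \emph{large} otherwise. Let $Z(w)$ be the union of the sets $V(v)$ over all small $v\seq w$. By the induction hypothesis, being small and the value of $Z$ are definable. We claim that $V(u)=A$ iff $u$ is large and every large $w\seq u$ satisfies:
\begin{itemize}
\item[(a)] $Z(w)\subseteq A$ and $\nu(a(w),A)\in A$;
\item[(b)] if all large $w'\seq w$ have $a(w')=a(w)$ and $Z(w')=Z(w)$, then $\mathrm{cl}_{a(w)}(Z(w))=A$.
\end{itemize}
This condition is expressible with $\Box$ and the formulas already obtained.

Suppose that $V(u)=A$. Since $V$ decreases upwards, $V(w)=A$ for every large $w\seq u$, which gives (a). For (b), a maximal large $w'\seq w$ has $V(w')=\mathrm{cl}_{a(w')}(Z(w'))$. Conversely, assume the condition. We show that $V(w)=A$ for all large $w\seq u$, by induction from the top. If $w$ is maximal among the large points, use (b). Otherwise $\bigcup_{v\succ w}V(v)=A\cup Z(w)=A$, and $\mathrm{cl}_{a(w)}(A)=A$ by (a).
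\end{proof}

\subsection{The block language}

\begin{definition}
A \emph{pattern} over $\M$ is a family of disjoint labelled trees, called \emph{blocks}, with two kinds of additional edges, called \emph{links} and \emph{hidden links}. Each additional edge joins distinct nodes with the same label. Every link joins a root to a node that is not a root.
\end{definition}

We view a pattern as a graph, whose edges are the tree edges, the links and the hidden links. Until Section~\ref{s:main}, fix a finite set $\Phi\subseteq\Lg$ containing $\bot$. For $S\subseteq\Phi$, let $\alpha_S$ consist of
\begin{itemize}
\item the links and hidden links whose ends satisfy $\bigwedge S$, and
\item the tree edges from a node $x$ to a child of $x$ such that each $\varphi\in S$ is satisfied by some node $\peq x$ in the block.
\end{itemize}
Let $\beta$ be the set of tree edges, and let $\A$ be the list of all $\alpha_S$ and all $\alpha_S\cap\beta$. We use the same names for these sets in every pattern. Since $\alpha_S\cap\alpha_{S'}=\alpha_{S\cup S'}$, the list is closed under intersection. Note that $\alpha_\varnothing$ contains all edges and that $\alpha_{\{\bot\}}$ is empty.

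\begin{definition}
The \emph{block language} $\Lb$ is interpreted at the nodes of a pattern. It is generated by the Boolean connectives and the following constructs.
\begin{itemize}
\item For a local formula $\sigma(x,X_1,\dots,X_r)$, with $r\ge0$, the formula $\sigma(\chi_1,\dots,\chi_r)$ holds at $x$ if $\sigma$ holds in the block of $x$ when each $X_i$ is the set of its nodes satisfying $\chi_i$.
\item $\lk\chi$ holds at $x$ if a link joins $x$ to a node satisfying $\chi$. Hidden links do not count.
\item For $S\subseteq\Phi$, the formula $\langle S\rangle\chi$ holds at $x$ if a node satisfying $\chi$ can be reached from $x$ along zero or more edges of $\alpha_S$.
\end{itemize}
\end{definition}

\section{First-order logic on acyclic covers}\label{s:covers}

In this section we show that first-order logic is no stronger than $\Lb$ on suitable coverings of patterns.

\subsection{Covers and flats}

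\begin{definition}
Let $\Pi$ be a finite connected pattern without hidden links, and let $n\ge2$. Let $\Gamma$ be its graph, with every link replaced by $n$ parallel copies. An \emph{$n$-cover} of $\Pi$ is a finite connected $n$-acyclic covering of $\Gamma$.
\end{definition}

By Theorem~\ref{thm:otto}, $n$-covers exist. The preimage of a block is a disjoint union of copies of that block, so an $n$-cover is again a pattern. Paths can be projected and lifted, so a node satisfies the same formulas of $\Lb$ as its image in $\Pi$. By Lemma~\ref{lem:proj}(iii), a link of the cover joins different blocks, and the $n$ copies of a link at a node lead to $n$ different nodes.

A \emph{flat} of the cover is a coset $[x]_\alpha$ with $\alpha\in\A$, or the set of the two ends of a link. The whole cover, its blocks and its singletons are flats. By Lemma~\ref{lem:proj}(i), a non-empty intersection of flats is a flat. Two nodes of a flat $F$ are \emph{$m$-close in $F$} if they are joined by a gallery of at most $m$ flats, each properly contained in $F$.

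Let $F=[x]_{\alpha_S}$ contain a link. By the edges of $F$ we mean those in $\alpha_S$. A \emph{passage} of $F$ is a simple path of tree edges of $F$, possibly of length zero, each end of which is incident with a link of $F$. We call $F$ \emph{wide} if every $\alpha\in\A$ that omits an edge of $F$ omits a link of $F$ or an edge of a passage of $F$.

Given the predicate $\lk\top$, local formulas can describe the edges and passages at a node. Hence, for fixed $S$ and $\alpha\in\A$, there are formulas of $\Lb$ saying at $x$ that $[x]_{\alpha_S}$ contains a link, that it is wide, and that all its edges lie in $\alpha$. By Lemma~\ref{lem:proj}(iii), the last condition is equivalent to $[x]_{\alpha_S}\subseteq[x]_\alpha$.

\begin{lemma}\label{lem:wide}
Let $F=[x]_{\alpha_S}$ be a flat of an $n$-cover that contains a link.
\begin{enumerate}
\item If $F$ is not wide, then any two of its nodes are $3$-close in $F$.
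\item Let $F$ be wide and let $Q\subseteq F$ have at most $q$ elements. If $n$ is sufficiently large in terms of $m$, $q$ and $|\A|$, then some node of $F$ with the same image in $\Pi$ as $x$ is not $m$-close in $F$ to any element of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\alpha\in\A$ contain all links and passages of $F$ but omit an edge of $F$. The ends of the links of $F$ all lie in one coset of $\alpha_S\cap\alpha$, which is properly contained in $F$ by Lemma~\ref{lem:proj}(iii). Every node of $F$ is joined to such an end within a coset of $\alpha_S\cap\beta$, and these cosets are also properly contained in $F$.

(ii) Let $\bar F$ and $\bar x$ be the images of $F$ and $x$ in $\Gamma$. As $F$ is wide, for each $\alpha\in\A$ omitting an edge of $F$ there is a walk in $\bar F$ that consists of a link, a passage and a link, and has an edge outside $\alpha$. A \emph{round} is a closed walk in $\bar F$ based at $\bar x$ that includes one such walk for each of these $\alpha$. We call the two links of each included walk \emph{special}. Every round has special links, because $\beta$ is among the sets considered.

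Concatenate $q(4m+1)$ rounds. Use the first parallel copy for each link that is not special, and a different further copy for each special link. This is possible for large $n$, and each special link then occurs only once in the walk. Lift the walk from $x$, and let $y_i$ be the node reached after $i(4m+1)$ rounds, for $0\le i\le q$. We show that no two of these nodes are $2m$-close in $F$. Then each element of $Q$ is $m$-close to at most one of them, and (ii) follows.

Let $\delta$ be the set of edges of $\Gamma$ that are not special. The lifted walk gives a gallery in which special links alternate with cosets of $\delta$. Its length is bounded in terms of $m$, $q$ and $|\A|$, so Lemma~\ref{lem:proj} applies to the galleries below. Suppose that $H_1,\dots,H_{2m}$ is a gallery of proper subflats of $F$ from $y_i$ to $y_j$, where $i<j$. Let $\ell$ be a special link between $y_i$ and $y_j$. The rest of this part of the walk, together with the $H_t$, is a gallery joining the ends of $\ell$. By Lemma~\ref{lem:proj}(iii), some $H_t$ contains $\ell$.

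By the same argument, if $H_t$ contains two special links, then it contains all special links between them. In that case $H_t$ is a coset of some $\alpha\in\A$, and $\alpha$ omits an edge of $F$ since $H_t\neq F$. Now $H_t$ cannot contain both links of a walk chosen for $\alpha$. If it did, these links would lie in $\alpha$, and the ends of the passage would lie in one coset of $\alpha\cap\beta$. As blocks are trees, the passage would lie in $\alpha$ too, contrary to its choice. Hence $H_t$ contains special links from at most two rounds. This accounts for at most $4m$ rounds, although there are at least $4m+1$.
\end{proof}

\subsection{Back and forth}

We regard an $n$-cover as a two-sorted first-order structure. One sort consists of the nodes. The other consists of the pairs $(B,Y)$, where $B$ is a block and $Y\subseteq B$. The relations are the order within blocks, the link relation, the predicates $\varphi\in\Lg$, the equivalence relations $y\in[x]_\alpha$ for $\alpha\in\A$, and the relations $x\in B$ and $x\in Y$ between the sorts. Every formula of $\Lb$ translates into this first-order language, and we identify it with its translation.

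Let $\mathsf T$ be the set of sentences that hold in all $n$-covers, of all patterns, for all sufficiently large $n$. Flats and closeness make sense in every model of $\mathsf T$. We say that two nodes are \emph{close} in a flat if they are $m$-close in it for some finite $m$. The facts about flats established above, including Lemma~\ref{lem:proj}(ii) for galleries of flats, are expressed by sentences of $\mathsf T$. In Lemma~\ref{lem:wide}(ii) we replace having the same image as $x$ by agreeing with $x$ on any given formula of $\Lb$.

\begin{definition}
A \emph{scaffold} in a model of $\mathsf T$ consists of blocks $B_0,\dots,B_r$ and triples $(p_i,G_i,x_i)$, for $1\le i\le r$, such that:
\begin{enumerate}
\item $x_i\in B_i$, and $p_i\in B_j$ for a specified $j<i$;
\item $G_i$ is a flat that contains $p_i$ and $x_i$ and is not contained in a block;
\item $x_i$ is not close in $G_i$ to any of $p_1,\dots,p_i,x_1,\dots,x_{i-1}$ that lie in $G_i$.
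\end{enumerate}
The indices form a tree, in which \emph{edge $i$} joins $i$ to the index $j$ in (i).
\end{definition}

Similar configurations are used in \cite{CO} and in the model theory of buildings \cite{BMZ}. The next lemma shows that a scaffold determines all relations between its blocks, and that it can be made to include any block.

\begin{lemma}\label{lem:scaffold}
Consider a scaffold in a model of $\mathsf T$.
\begin{enumerate}
\item If a flat $F$ contains $a\in B_i$ and $b\in B_j$, then $G_l\subseteq F$ for every edge $l$ on the path from $i$ to $j$.
\item For every node $y$, the scaffold has an extension that includes the block of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose not. Among the flats $G_l\not\subseteq F$ on the path choose a maximal one, $G$, and let $l$ be the largest edge on the path with $G_l=G$. We may assume that $j$ lies on the same side of edge $l$ as the index $l$. The edges of the path on that side are larger than $l$.

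Form a gallery as follows. Start at $x_l$ and follow the blocks and flats of the path to $b$. Pass through $F$ to $a$. Follow the path from there, and stop on first reaching an end $z\in\{p_h,x_h\}$ of an edge $h$ with $G_h=G$. Either $h<l$, or $h=l$ and $z=p_l$. No member of this gallery contains $G$. For the blocks and for $F$ this is immediate. A flat $G_t\supseteq G$ on the path equals $G$ by maximality, and the gallery uses no such flat. By Lemma~\ref{lem:proj}(ii), $x_l$ is close to $z$ in $G$, a contradiction.

(ii) A strictly decreasing sequence of flats has at most $|\A|+1$ members. We can therefore argue by induction on a flat $F$ that contains $y$ and a node $p$ of a block of the scaffold. The set of all nodes is such a flat. If $F$ is contained in a block, there is nothing to do. If $y$ is close in $F$ neither to $p$ nor to any $p_i$ or $x_i$ in $F$, append the triple $(p,F,y)$ and the block of $y$. Otherwise a gallery of proper subflats of $F$ leads from a block of the scaffold to $y$, and we apply the induction hypothesis to its members in turn.
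\end{proof}

\begin{proposition}\label{prop:collapse}
Let $\psi(x)$ be a formula of the two-sorted language, with $x$ a node variable. There are $\chi\in\Lb$ and $n\ge2$ such that $\psi$ and $\chi$ hold at the same nodes of every $n$-cover.
\end{proposition}

\begin{proof}
It is enough to show that $\psi$ is equivalent modulo $\mathsf T$ to a formula of $\Lb$. By compactness, this follows if any two nodes $x_0,x_0'$ of $\omega$-saturated models of $\mathsf T$ that agree on $\Lb$ agree on all first-order formulas. We give a back-and-forth system.

A \emph{block formula} is a local formula with formulas of $\Lb$ as additional predicates, evaluated within one block. A position consists of a scaffold in each model and a finite tuple of chosen elements, of either sort, from each of their blocks. We require the following.
\begin{itemize}
\item The scaffolds have the same tree of indices.
\item $G_i$ and $G_i'$ are both links, or are $[p_i]_{\alpha_S}$ and $[p_i']_{\alpha_S}$ for the same $S$.
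\item The nodes $x_i,p_i$ are among the chosen elements, and correspond to $x_i',p_i'$.
\item Corresponding tuples satisfy the same block formulas.
\end{itemize}
A block formula whose only free variable is a node variable is a formula of $\Lb$. So $x_0,x_0'$ and their blocks form a position.

Positions preserve atomic formulas. Within a block, all relations are given by block formulas; for the relations $y\in[x]_\alpha$ this uses Lemma~\ref{lem:proj}(i). Between blocks we use Lemma~\ref{lem:scaffold}(i). Taking $F$ to be a block shows that the $B_i$ are distinct. Taking $F$ to be a link shows that the only links between them are among the $G_l$. Finally, $a\in B_i$ and $b\in B_j$ lie in one coset of $\alpha\in\A$ iff every $G_l$ on the path from $i$ to $j$ lies in a coset of $\alpha$, and, in each block on the way from $a$ to $b$, the nodes of arrival and departure lie in one coset of $\alpha$. The first condition is expressed by formulas of $\Lb$ at the nodes $p_l$, and the second by block formulas.

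It remains to extend a position by a given element. An element of a block of the scaffold can be matched by saturation. By Lemma~\ref{lem:scaffold}(ii), it therefore suffices to match one new triple $(p,G,x)$. First match $p$ with a node $p'$.

Suppose that $G$ is a link. For each $\chi\in\Lb$ true at $x$, the node $p'$ satisfies $\lk\chi$, and so it is linked to infinitely many nodes satisfying $\chi$. By saturation it is linked to a node $x'$ that agrees with $x$ on $\Lb$ and has not been chosen before. In a link, only equal nodes are close, so this extends the scaffold.

Suppose that $G=[p]_{\alpha_S}$. As $x$ is not close to $p$, the flat $G$ is wide by Lemma~\ref{lem:wide}(i). Hence so is $G'=[p']_{\alpha_S}$. For each $\chi$ true at $x$, the node $p'$ satisfies $\langle S\rangle\chi$. Lemma~\ref{lem:wide}(ii) and saturation give $x'\in G'$ that agrees with $x$ on $\Lb$ and is not close in $G'$ to any chosen node.

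In both cases $x$ and $x'$ satisfy the same block formulas, so we obtain a position. The other direction is symmetric.
\end{proof}

\section{From the block language to reachability}\label{s:unravel}

The language $\Lb$ is much stronger than $\Lg$, since it can look down a block. We now construct patterns on which this extra strength is of no use.

\subsection{Unravelling}

\begin{definition}
Let $u$ be a point of a finite poset model $\M$, and fix $k$. The pattern $\U(\M,u)$ begins with a copy of $T_u$, the \emph{initial block}, whose root we call $o$. Recursively, for every node $p$ that is not a root, with $w=\lambda(p)$, we add
\begin{itemize}
\item a new copy of $T_w$, with its entry joined to $p$ by a link, and
\item for each $v\peq w$, a new copy of $T_{v,w}$, with its entry joined to $p$ by a hidden link.
\end{itemize}
We call $p$ the \emph{parent} of these blocks.
\end{definition}

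Let $\varphi\in\Lg$. A node $y$ is \emph{$\varphi$-accessible} if its block is not initial, the entry $e$ of the block satisfies $\varphi$, and either $y\seq e$ or the root of the block satisfies $\varphi$. The \emph{$\varphi$-descendants} of a node form the least set that contains it and, together with any node $p$, contains the $\varphi$-accessible nodes of all blocks with parent $p$.

We use the following maps on nodes.
\begin{itemize}
\item $\ent(y)$ is the entry of the block of $y$.
\item $\prt(y)$ is the parent of the block of $y$. It is defined only when this block is not initial and $y$ is both its root and its entry. Thus $\prt$ never crosses a hidden link.
\item If $y$ is $\varphi$-accessible, then $\gate_\varphi(y)=\gate_\varphi(p)$, where $p$ is the parent of its block. Otherwise $\gate_\varphi(y)=y$.
\end{itemize}

\begin{definition}
Let $\pi$ be a word in these maps, applied from left to right, and let $\sigma(x,e)$ be a local formula. The \emph{basic property} $(\pi,\sigma)$ holds at $y$ if $z=\pi(y)$ is defined and $\sigma(z,\ent(z))$ holds in the block of $z$. A property of nodes is \emph{retrospective} if it is equivalent to a fixed Boolean combination of basic properties in all $\U(\M,u)$, for all sufficiently large $k$.
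\end{definition}

Retrospective properties are closed under Boolean operations, and under preimages by the three kinds of maps. Our aim is to show that all formulas of $\Lb$ are retrospective.

\begin{lemma}\label{lem:local}
Retrospective properties are closed under the constructs $\sigma(\chi_1,\dots,\chi_r)$ and $\lk\chi$.
\end{lemma}

\begin{proof}
Every basic property of $y$ is a Boolean combination of local formulas in $y$ and $e=\ent(y)$, and of retrospective properties of $e$. The same is true of being $\varphi$-accessible, since a block is initial iff its entry is a root at which $\prt$ is undefined. We verify the claim by induction on the word. It is clear for the empty word and for words beginning with $\ent$. A word beginning with $\prt$ is defined at $y$ only if $y=e$. For a word beginning with $\gate_\varphi$, we have $\gate_\varphi(y)=\gate_\varphi(e)$ if $y$ is $\varphi$-accessible; otherwise we delete the first letter.

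Now distinguish cases according to the finitely many properties of $e$ arising from $\chi_1,\dots,\chi_r$. In each case, $\sigma(\chi_1,\dots,\chi_r)$ becomes a local formula in $y$ and $e$.

Next consider $\lk\chi$ at $y$. If $y$ is a root, its only possible link leads to $\prt(y)$. Otherwise its only link leads to the root $e$ of a copy of $T_{\lambda(y)}$. Every basic property of $e$ is a retrospective property of $y$, again by induction on the word. For the empty word this is Lemma~\ref{lem:trees}(i). For the step, note that $\ent(e)=e$ and $\prt(e)=y$, and that $\gate_\varphi(e)$ equals $\gate_\varphi(y)$ if $y$ satisfies $\varphi$, and $e$ otherwise.
\end{proof}

The next lemma is the central step. A retrospective property inspects only boundedly many blocks of a branch, and the stretches between them can be described by $\gamma$.

\begin{lemma}\label{lem:desc}
If $D$ is retrospective and $\varphi_0\in\Lg$, then the property of having a $\varphi_0$-descendant that satisfies $D$ is retrospective.
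\end{lemma}

\begin{proof}
Let $D$ be a Boolean combination of the basic properties $(\pi_t,\sigma_t)$. Let $\Delta$ consist of $\varphi_0$ and the subscripts of the gates in the words $\pi_t$. We shall find a finite set $\Xi\subseteq\Lg$ with the following property. Let $y,y'$ be nodes of any two unravellings with large parameters $k$. Suppose that they agree on $\Xi$, on being a root, and on every $(\pi,\sigma_t)$ with $\pi$ a suffix of $\pi_t$. Then, if $y$ has a $\varphi_0$-descendant $z$ satisfying $D$, so does $y'$. This proves the lemma. We may assume that $z\ne y$, so that $y$ and $y'$ are not roots.

\smallskip
\emph{Decomposing the branch.} Consider the blocks on the branch from $y$ to $z$, excluding that of $y$. The \emph{exit} of such a block is the parent of the next one, or $z$ in the case of the last. Mark the last block, and each block of the branch that contains $\pi(z)$ for a prefix $\pi$ of some $\pi_t$. Let the marked blocks be $B_1,\dots,B_m$, in order, so that $m\le1+\sum_t|\pi_t|$. Let $B_i$ have parent $p_i$, entry $e_i$ and exit $y_i$, and put $y_0=y$. The unmarked blocks leading from $y_{i-1}$ to $p_i$ form the \emph{$i$th gap}, which is empty if $p_i=y_{i-1}$.

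The \emph{type} of $B_i$ records whether $y_i=e_i$ and, for each of these two nodes, whether it is the root, which $\sigma_t$ it satisfies, and for which $\varphi\in\Delta$ it is $\varphi$-accessible. There are finitely many types, each given by a local formula.

Let $\eta_i$ be the conjunction of those $\varphi\in\Delta$ such that $p_i$ satisfies $\varphi$ and is a $\varphi$-descendant of $y_{i-1}$. One of the conjuncts is $\varphi_0$. We have
\begin{equation}\label{eq:gap}
\lambda(y_{i-1})\sim_{\eta_i}\lambda(p_i).
\end{equation}
Indeed, all entries and exits in the gap satisfy $\eta_i$. In each block of the gap, either the exit lies above the entry, or the root satisfies $\eta_i$ and lies below both.

There is a converse. If a node $x$ is not a root and $\lambda(x)\sim_{\eta_i}w$, then some non-root labelled $w$ is a $\varphi$-descendant of $x$ for every conjunct $\varphi$ of $\eta_i$. To find it, follow the path in the model. For a step from $w_1$ up to $w_2$, pass to a non-root labelled $w_2$ in the attached copy of $T_{w_1}$. For a step down, do the same in the attached copy of $T_{w_2,w_1}$.

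\smallskip
\emph{Describing the branch.} Put $\xi_{m+1}=\top$. For $i=m,\dots,1$ we define $\xi_i\in\Lg$, true at $y_{i-1}$. Let $(*)$ be the local statement that a block has a node which satisfies $\xi_{i+1}$ and which, taken as the exit, gives it the type of $B_i$.
\begin{itemize}
\item Suppose that $B_i$ is attached by a link. By Lemma~\ref{lem:trees}(i), some $\zeta\in\Lg$ holds at $w$ iff $T_w$ satisfies $(*)$. Let $\xi_i$ be $\zeta$ if the $i$th gap is empty, and $\kappa(\eta_i,\zeta)$ otherwise.
\item Suppose that $B_i$ is a copy of $T_{v,w}$, attached by a hidden link. From the pairs that Lemma~\ref{lem:trees}(ii) gives for $(*)$, choose $(\theta,\theta')$ with $v\models\theta$ and $w\models\theta'$. Let $\xi_i=\kappa\big(\eta_i,\gamma(\eta_i\wedge\theta',\theta)\big)$.
\end{itemize}
By \eqref{eq:gap}, $\xi_i$ holds at $y_{i-1}$. There are finitely many choices at each of boundedly many stages. So only finitely many formulas $\xi_1$ can arise, over all models and branches, and we let $\Xi$ be the set of them. Lemma~\ref{lem:trees} has been used finitely often, so one lower bound on $k$ suffices.

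\smallskip
\emph{Copying the branch.} The node $y_0'=y'$ satisfies $\xi_1$. Using the converse of \eqref{eq:gap}, we successively choose blocks $B_i'$, with parents $p_i'$, entries $e_i'$ and exits $y_i'$, such that:
\begin{itemize}
\item[(a)] $B_i'$ has the type of $B_i$, and $y_i'$ satisfies $\xi_{i+1}$;
\item[(b)] $p_i'$ is a $\varphi$-descendant of $y_{i-1}'$ for each conjunct $\varphi$ of $\eta_i$;
\item[(c)] if $B_i$ is attached by a link and $p_i=y_{i-1}$, then $p_i'=y_{i-1}'$.
\end{itemize}
For a hidden link, $\xi_i$ gives $v'\peq w'$ with $\lambda(y_{i-1}')\sim_{\eta_i}w'$, $w'\models\theta'$ and $v'\models\theta$, and we take a copy of $T_{v',w'}$. By (a) and (b), $z'=y_m'$ is a $\varphi_0$-descendant of $y'$.

Apply a word $\pi_t$ to $z$ and $z'$, one letter at a time. We claim that the current nodes are corresponding entries or exits of some $B_i$ and $B_i'$, until either both computations become undefined, or both reduce to applying the same suffix to $y$ and $y'$. For $\ent$ this is clear. By (a), $\prt$ is defined on both sides or on neither. If it is defined, its value $p_i$ cannot lie in an unmarked block of the branch. So $p_i=y_{i-1}$, and (c) applies.

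Consider $\gate_\varphi$. By (a), both current nodes are $\varphi$-accessible or neither is. In the second case both stay fixed. In the first, $p_i$ satisfies $\varphi$. The value of the gate does not lie in the $i$th gap, so all exits in this gap are $\varphi$-accessible, and $\varphi$ is a conjunct of $\eta_i$. By (b), the two values are $\gate_\varphi(y_{i-1})$ and $\gate_\varphi(y_{i-1}')$. If $i=1$ we have reached $y$ and $y'$. Otherwise we repeat the argument at $y_{i-1}$ and $y_{i-1}'$. This proves the claim.

By (a) and the assumption on $y$ and $y'$, the nodes $z$ and $z'$ agree on every $(\pi_t,\sigma_t)$. Hence $z'$ satisfies $D$.
\end{proof}

\begin{lemma}\label{lem:root}
Every $\chi\in\Lb$ is retrospective. Consequently there is $\theta\in\Lg$ such that, for all sufficiently large $k$ and all $\M$ and $u$,
\[\U(\M,u),o\models\chi\iff\M,u\models\theta.\]
\end{lemma}

\begin{proof}
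We use induction on $\chi$. By Lemma~\ref{lem:local}, only $\langle S\rangle\chi$ needs attention. Put $\varphi=\bigwedge S$. The edge from the parent of a block to its entry $e$ belongs to $\alpha_S$ iff $e$ satisfies $\varphi$. In that case the component of $e$ under $\alpha_S\cap\beta$ consists of the $\varphi$-accessible nodes of the block. Indeed, it is the whole block if the root satisfies $\varphi$. Otherwise $e$ is a child of the root, the edge below it is not in $\alpha_S$, and all edges above it are.

Thus $y$ and $g=\gate_\varphi(y)$ lie in the same component under $\alpha_S$. The node $g$ is not $\varphi$-accessible, and the blocks are arranged in a tree. So this component consists of the $\varphi$-descendants of the nodes joined to $g$ by $\alpha_S\cap\beta$. Being so joined is expressed by a local formula. By Lemmas~\ref{lem:desc} and~\ref{lem:local}, and closure under preimages by $\gate_\varphi$, the formula $\langle S\rangle\chi$ is retrospective.

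At $o$, the map $\prt$ is undefined and the other maps are the identity. So at $o$ a retrospective property is a local statement about $T_u$, and Lemma~\ref{lem:trees}(i) gives $\theta$.
\end{proof}

\subsection{Filtration}

The unravelling is infinite and has hidden links. A single filtration removes both defects.

\begin{proposition}\label{prop:finite}
For every $\chi\in\Lb$ there is $\theta\in\Lg$ with the following property. For every finite poset model $\M$ and every $u\in W$, there are a finite connected pattern $\Pi$ without hidden links and a node $o$ of $\Pi$ labelled $u$ such that:
\begin{enumerate}
\item $\Pi,o\models\chi$ iff $\M,u\models\theta$;
\item every block of $\Pi$ is a copy of some $T_w$ or $T_{v,w}$;
\item for every node $x$ and every $v\peq\lambda(x)$, a walk through nodes labelled $\lambda(x)$ leads from $x$ to a child of a root labelled $v$.
\end{enumerate}
\end{proposition}

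\begin{proof}
Let $\Sigma$ be the set of subformulas of $\chi$. By Lemma~\ref{lem:root}, choose $\theta$, $k$ and $d$ such that the conclusion of that lemma holds for $\chi$, and every member of $\Sigma$ is equivalent to a Boolean combination of basic properties with words shorter than $d$.

Identify two blocks of $\U=\U(\M,u)$ if they are copies of the same tree $T_w$ or $T_{v,w}$ and their corresponding nodes agree on $\Sigma$. Let $\Pi$ have the resulting finitely many blocks and the images of the links, and discard the hidden links. Then (ii) holds.

We claim that if a hidden link joins a node $p$ to an entry $e$, both labelled $w$, then their images are joined in $\Pi$ by a walk through nodes labelled $w$. Fix a child $c$ of the root of $T_w$ that is labelled $w$. Let $C_1$ be the block attached to $p$ by a link, and let $C_{j+1}$ be the block attached by a link to the copy of $c$ in $C_j$. Define $C_j'$ in the same way, starting from $e$. It suffices to show that $C_d$ and $C_d'$ are identified.

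Apply a word shorter than $d$ to corresponding nodes of these two blocks. The maps $\ent$ and $\prt$ keep the nodes in correspondence, and lower the index $j$ by at most one. If $w\not\models\varphi$, then $\gate_\varphi$ fixes both nodes. If $w\models\varphi$, it sends them to $\gate_\varphi(p)$ and $\gate_\varphi(e)$, which are equal. So corresponding nodes agree on $\Sigma$, and the claim follows.

The claim shows that $\Pi$ is connected. It also gives (iii). If $x$ is a root, pass first to a child with the same label. Then apply the claim to the hidden link from a preimage of this node to a copy of $T_{v,\lambda(x)}$.

For (i), we show by induction that each node of $\U$ agrees with its image on every formula in $\Sigma$. Note that the truth values in $\U$ of these formulas depend only on the image. The Boolean and local cases are immediate. The case of $\lk$ follows because the links of $\Pi$ are exactly the images of links. Suppose that $\langle S\rangle\chi'$ holds at a node of $\U$. A witnessing walk maps to a walk in $\alpha_S$, once each hidden link is replaced as in the claim. Conversely, each edge of $\alpha_S$ in $\Pi$ is the image of such an edge in $\U$, and the ends of the latter agree on $\langle S\rangle\chi'$. So the truth of this formula in $\U$ propagates back along any witnessing walk in $\Pi$.
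\end{proof}

\section{Polyhedral expressive completeness}\label{s:main}

It remains to turn covers into polyhedra, in such a way that $\Lf$ on the polyhedron is interpreted in the two-sorted language of the cover.

Let $\Pi$ be a pattern over $\M$ as in Proposition~\ref{prop:finite}, and take an $n$-cover of it. Let $P$ be the set of nodes of the cover. Put $x\peq y$ if this holds within a block, or if $x$ is a root linked to a node $c$ with $c\peq y$ in the block of $y$. Since roots remain minimal, this is a partial order, and $\lambda$ preserves it.

For $s\ge1$, order $P\times\{1,\dots,s\}$ lexicographically, so that each node is replaced by a chain of $s$ elements. Let $\mathcal N$ be the nerve of this poset. For $c\in\mathcal N$, let $\mathrm{top}(c)\in P$ be the first coordinate of the greatest element of $c$, and put $f(c)=\lambda(\mathrm{top}(c))$. Pulling back the valuation along $f$ makes $\mathcal N$ a polyhedral model.

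\begin{lemma}\label{lem:morphism}
The map $f\colon\mathcal N\to\M$ is an up-down morphism.
\end{lemma}

\begin{proof}
Clearly $f$ preserves the order. Let $c\in\mathcal N$ and $x=\mathrm{top}(c)$. If $v\succ\lambda(x)$, then $x$ has a child $y$ labelled $v$, and $c\cup\{(y,1)\}$ witnesses (up).

Let $v\peq\lambda(x)$. Lifting the walk of Proposition~\ref{prop:finite}(iii) gives a path $x=x_0,\dots,x_r$ in $P$ with constant label, and a root $y\prec x_r$ labelled $v$. The map $f$ is constant on the path
\[c,\ c\cup\{(x_0,1)\},\ \{(x_0,1)\},\ \{(x_0,1),(x_1,1)\},\ \dots,\ \{(x_r,1)\},\ \{(y,1),(x_r,1)\}.\]
The last cell has the face $\{(y,1)\}$, which witnesses (down).
\end{proof}

In particular, a cell $c$ satisfies $\varphi\in\Lg$ iff the node $\mathrm{top}(c)$ does. For nodes $x,y$ we write $x\sim_\varphi y$ if they are joined by a path in $P$ whose nodes satisfy $\varphi$.

\begin{lemma}\label{lem:paths}
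\begin{enumerate}
\item For $\varphi\in\Phi$, we have $x\sim_\varphi y$ iff $x$ and $y$ satisfy $\varphi$ and $y\in[x]_{\alpha_{\{\varphi\}}}$.
\item If $s\ge13m$, then $\Path_{\varphi_1,\dots,\varphi_m}(c_1,d_1,\dots,c_m,d_m)$ holds in $\mathcal N$ iff the sets $\{c_i,d_i\}$ are pairwise disjoint and $\mathrm{top}(c_i)\sim_{\varphi_i}\mathrm{top}(d_i)$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $x\peq y$ and $x$ satisfies $\varphi$, then the link and the tree edges witnessing $x\peq y$ lie in $\alpha_{\{\varphi\}}$. Conversely, cut a simple walk in $\alpha_{\{\varphi\}}$ from $x$ to $y$ at its links. The ends of each link are comparable and satisfy $\varphi$. Each remaining piece of positive length lies in a block, and has an edge going up from its lowest node. So some node satisfying $\varphi$ lies below both ends of the piece.

(ii) Necessity is clear. For sufficiency, use the trivial path when $c_i=d_i$. For each other $i$, fix a path $x_0,\dots,x_r$ in $P$ witnessing $\mathrm{top}(c_i)\sim_{\varphi_i}\mathrm{top}(d_i)$. For $1\le q\le s$, let $\rho_i(q)$ be the path
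\[c_i,\ c_i\cup\{(x_0,q)\},\ \{(x_0,q)\},\ \{(x_0,q),(x_1,q)\},\ \dots,\ \{(x_r,q)\},\ d_i\cup\{(x_r,q)\},\ d_i.\]
It lies in $\val{\varphi_i}$. A cell other than $c_i,d_i$ lies on $\rho_i(q)$ for at most three values of $q$. If such a cell is contained in $P\times\{q'\}$, it can lie on $\rho_i(q)$ only for $q=q'$.

Choose $q_1,q_2,\dots$ in turn, so that $\rho_i(q_i)$ avoids the cells $c_j,d_j$ for $j\ne i$ and the paths already chosen. These cells exclude at most $6(m-1)$ values. Apart from its ends, an earlier path $\rho_j(q_j)$ has at most two cells not contained in $P\times\{q_j\}$, so it excludes at most seven further values. As $13(m-1)<s$, a choice is always available.
\end{proof}

\begin{lemma}\label{lem:interpret}
Let $\psi(x)\in\Lf$. Suppose that $\Phi$ contains the subscripts of its path predicates, that these predicates involve at most $m$ paths each, and that $s\ge13m$. There is a formula $\psi'(x)$ of the two-sorted language, depending only on $\psi$, $\Phi$ and $s$, that holds at a node $x$ of the cover iff $\psi$ holds at the cell $\{(x,1)\}$ of $\mathcal N$.
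\end{lemma}

\begin{proof}
The order of $P$ is definable in the cover. If we delete the least element from a chain of $P$, what remains contains no root, and hence lies in one block. So every cell of $\mathcal N$ has the form
\[(\{x\}\times I)\cup(Y_1\times\{1\})\cup\dots\cup(Y_s\times\{s\}),\]
where $x$ is a node, $\varnothing\ne I\subseteq\{1,\dots,s\}$, and $Y_1,\dots,Y_s$ are subsets of one block. Replace each quantifier over cells by a finite case distinction on $I$ and quantifiers over $x,Y_1,\dots,Y_s$. Being a chain, equality, inclusion and the map $\mathrm{top}$ are definable on these codes. By Lemma~\ref{lem:paths}, so are the path predicates.
\end{proof}

We can now combine Propositions~\ref{prop:collapse} and~\ref{prop:finite}.

\begin{theorem}\label{thm:main}
For a formula $\psi(x)$ of $\Lf$, the following are equivalent:
\begin{enumerate}
\item some $\theta\in\Lg$ holds at the same cells as $\psi$ in every polyhedral model;
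\item $\psi$ does not distinguish between cells of polyhedral models that satisfy the same formulas of $\Lg$;
\item $\psi$ is invariant under up-down morphisms between polyhedral models.
\end{enumerate}
\end{theorem}

By \cite{GMC}, the equivalence of cells in (ii) is simplicial bisimilarity.

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) because up-down morphisms preserve $\Lg$. Assume (iii). Choose $\Phi$, $s$ and $\psi'$ as in Lemma~\ref{lem:interpret}. Proposition~\ref{prop:collapse} gives $\chi$ and $n$ for $\psi'$, and Proposition~\ref{prop:finite} gives $\theta$ for $\chi$.

Let $u$ be a cell of a polyhedral model $\M$. Take $\Pi$ and $o$ from Proposition~\ref{prop:finite}, an $n$-cover $\widetilde\Pi$ of $\Pi$, and a node $\tilde o$ over $o$. Construct $\mathcal N$ as above. Then
\begin{align*}
\M\models\psi(u)&\iff\mathcal N\models\psi(\{(\tilde o,1)\})&&\text{by (iii) and Lemma~\ref{lem:morphism}}\\
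&\iff\widetilde\Pi\models\psi'(\tilde o)&&\text{by Lemma~\ref{lem:interpret}}\\
&\iff\widetilde\Pi,\tilde o\models\chi&&\text{by Proposition~\ref{prop:collapse}}\\
&\iff\Pi,o\models\chi&&\text{as covers preserve }\Lb\\
&\iff\M,u\models\theta&&\text{by Proposition~\ref{prop:finite}.}\qedhere
\end{align*}
\end{proof}

Only the first of these equivalences uses the assumption that $\M$ is polyhedral. So the same proof gives the version for Kripke semantics.

\begin{corollary}
A formula $\psi(x)\in\Lf$ is invariant under up-down morphisms between finite poset models iff it is equivalent over these models to a formula of $\Lg$.
\end{corollary}

Finally, the modal formulas can be removed from the definition of $\Lf$. A path predicate makes sense for arbitrary properties of cells of polyhedral models, and so does invariance.

\begin{corollary}\label{cor:closure}
Let $\mathcal C$ be the least class of properties of cells that contains the propositional variables, and contains every invariant property that is first-order definable from $\peq$ and path predicates for members of $\mathcal C$. Then $\mathcal C$ consists exactly of the properties definable in $\Lg$.
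\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the properties definable in $\Lg$ satisfy the closure condition. Conversely, $\neg\varphi$, $\varphi\wedge\varphi'$, $\Box\varphi$ and $\gamma(\varphi,\varphi')$ are invariant, and are first-order definable from $\peq$, $\Path_\varphi$ and $\Path_{\varphi'}$.
\end{proof}

\section{Conclusions}\label{s:conc}

We have shown that, over the class of all polyhedra, interior and reachability express every bisimulation-invariant property that can be stated in first-order terms from faces and disjoint paths through modally defined regions. A further operator defined in this way therefore either adds nothing, or is incompatible with the reduction of meshes modulo bisimilarity. By the completeness theorem of \cite{LPR}, the valid implications between these invariant properties are exactly those whose modal translations are provable in the logic $\sf PLR$ of that paper.

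Two questions remain open. Our construction raises the dimension, so it does not settle the corresponding statement for complexes of a fixed dimension, or for meshes in $\mathbb R^3$. We also do not know whether the theorem survives when the regions in the path predicates are defined by arbitrary first-order formulas, with or without parameters. Such a region may depend on the history of a node in the unravelling, and the proof of Lemma~\ref{lem:desc} then no longer applies.

\end{document}
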